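# Dimensioning a queue with crowd-attraction under light- and heavy-tailed service times

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the customers present attract new ones, a larger waiting room can lead to more rejections. We ask which capacity minimizes the rejection rate, and whether the answer depends on the service time distribution. We study a first-come-first-served queue with $s$ servers, unit mean service time and arrival rate $\lambda+\gamma x$ when $x$ customers are present. The parameters $s$ and $\lambda<s$ are fixed, and the attraction $\gamma$ tends to zero.

When service times have bounded mean residual life, we prove that the optimal capacity is asymptotic to the tipping point $(s-\lambda)/\gamma$. When they are regularly varying with tail index $\alpha>1$ and $\lambda$ is not an integer, we obtain the exact asymptotics of the minimal rejection rate and reduce the dimensioning problem to minimizing an explicit function. Let $\theta$ be the fractional part of $\lambda$ and let $k=s-\lfloor\lambda\rfloor$. If $(k-1)(\alpha-1)\le1$ or $\theta e^{k(\alpha-1)}\le1$, the optimal capacity is asymptotic to $\gamma^{-1}\min\{\theta(e^{k(\alpha-1)}-1),\,1-\theta\}$. It then depends on the fractional part of the load and is not monotone in the load. If $k\ge2$ and $\alpha\le2$, dimensioning at the tipping point multiplies the rejection rate by a factor that tends to infinity.

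**Keywords:** Queueing; admission control; state-dependent arrivals; heavy tails; finite capacity.

## 1 Introduction

A crowd is a form of advertising. People who know little about a service take the number of customers waiting for it as a sign of quality, so each admitted customer raises future demand (Debo and Veeraraghavan, 2009). This *crowd-attraction* changes the role of a waiting room. Additional places absorb fluctuations, but they also hold the crowd that attracts the customers who will be turned away.

Legros (2021) studied admission control for such a queue with exponential service times. With the arrival rate $\lambda+\gamma x$, his numerical experiments show that the rejection rate can first fall and then rise as the capacity grows. A finite capacity is then optimal even when waiting is free.

A natural candidate for this capacity is the *tipping point* $(s-\lambda)/\gamma$, at which the arrival rate equals the total rate of the $s$ servers. Below this level the servers can work off a crowd, and above it a crowd sustains itself. The candidate depends on the service times only through their mean. We ask whether it is correct, for any fixed number of servers, any $\lambda<s$ and $\gamma\to0$.

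First, we prove that it is asymptotically correct when service times have bounded mean residual life (Theorem 1). This class contains all bounded, gamma and phase-type distributions.

Next, we consider regularly varying service times with tail index $\alpha>1$ and a non-integer load $\lambda=m+\theta$, where $m=\lfloor\lambda\rfloor$. A crowd then forms when $k=s-m$ servers are held by long services at the same time. It grows exponentially fast, so additional places buy little time, while they increase the rate at which customers are lost once the room is full. Theorem 2 quantifies this trade-off, and Theorem 3 identifies the optimal capacity $n^*$. If $(k-1)(\alpha-1)\le1$ or $\theta e^{k(\alpha-1)}\le1$, then
$$\gamma n^*\longrightarrow\min\{\theta(e^{k(\alpha-1)}-1),\,1-\theta\}.$$
Heavy tails may therefore call for a much *smaller* waiting room than light tails. The limit also tends to zero whenever $\lambda$ decreases to an integer, however many servers are spare. In the remaining cases, the limit points of $\lambda+\gamma n^*$ minimize a function given by an explicit $k$-dimensional integral.

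**Structure of the paper.** Related work is reviewed in Section 2, and the problem is stated in Section 3. Sections 4 and 5 treat light and heavy tails, respectively. Section 6 lists what remains open. All proofs are in the appendices.

## 2 Literature review

**Dimensioning with state-dependent arrivals.** The question comes from Section 5.2 of Legros (2021). The linear arrival mechanism is that of Daw and Pender (2022), and Zhang et al. (2020) study the balance between herding and congestion. Optimal thresholds for Markovian queues are characterized by Borgs et al. (2014) and Sanders et al. (2017). For one server and general service times, Kerner (2008) and Abouee-Mehrizi and Baron (2016) derive stationary distributions under state-dependent arrivals. To our knowledge, the capacity that minimizes rejections under crowd-attraction has not been determined for non-exponential service times.

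**Loss rates in finite buffers.** With state-independent input, large-buffer asymptotics for a single server were obtained by Baiocchi (1992) for light tails, and by Jelenković (1999) and Zwart (2000) for heavy tails. The closest result to our Theorem 2 is due to Jelenković and Momčilović (2003), for a fluid queue fed by heavy-tailed on-off sources. Their loss rate is an overflow rate times the probability that enough long activity periods overlap. Our Equation (6) has the same structure. In their model, however, the input does not react to the queue and a larger buffer always helps.

**Multi-server queues with heavy tails.** It is known that large delays are caused by $s-\lfloor\lambda\rfloor$ long services (Whitt, 2000; Scheller-Wolf and Vesilo, 2006; Foss and Korshunov, 2012). For constant arrival rates and infinite capacity, Foss and Korshunov (2006) give exact tail asymptotics for two servers, and Foss and Korshunov (2012) give bounds of the right order for any number of servers. We borrow this principle of several big jumps, together with the truncation method of Resnick and Samorodnitsky (1999). Bounds up to constant factors are not sufficient here, because the competing capacities have rejection rates of the same order. We therefore compute the constant, for any number of servers and with arrivals that depend on the queue.

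## 3 Model description

**The queueing model.** There are $s$ identical servers and the system holds at most $n\ge s$ customers. When $x$ customers are present, new ones arrive at rate $\lambda(x)=\lambda+\gamma x$, where $0<\lambda<s$ and $\gamma>0$. Those who find the system full are rejected. The others are served in order of arrival.

Service times are independent copies of a positive random variable $S$ with mean 1, drawn when service starts. We write $\overline F(t)=P(S>t)$ and $\overline F_e(t)=\int_t^\infty\overline F(u)\,du$.

Let $N(t)$ be the number of customers present. The system regenerates each time it empties. The cycles have finite mean, because $N$ is bounded and the residual service times are tight. Unless an initial state is specified, the system is in steady state.

**Optimization problem.** The rejection rate is
$$R_n=\lambda(n)P(N=n).\tag{1}$$
We denote by $n^*$ any minimizer of $R_n$, and we set $R^*=R_{n^*}$. This is the cost criterion of Legros (2021) without a holding cost. Under the assumptions of either of the next two sections, the proofs show that a minimizer exists for small $\gamma$. The tipping point is $n_0=\lfloor(s-\lambda)/\gamma\rfloor$.

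**Scaling.** Limits are taken as $\gamma\to0$, with $s$, $\lambda$ and the law of $S$ fixed. The letters $c$ and $C$ denote positive constants that do not depend on $\gamma$. We call time multiplied by $\gamma$ *fluid time*. The arrival rate at fluid time $t$ is $Y(t)=\lambda(N(t/\gamma))$.

## 4 Dimensioning with light-tailed service times

For exponential service times, the standard threshold argument explains the role of the tipping point. By flow balance, $R_n$ is the mean of $d(N)$, where $d(x)=\lambda(x)-\min(x,s)$. The stationary weights do not depend on $n$ up to normalization, so $R_{n+1}$ is a convex combination of $R_n$ and $d(n+1)$. Since $d$ increases for $x\ge s$, the largest minimizer satisfies
$$n^*=\max\left\{s,\left\lfloor\frac{s-\lambda+R^*}{\gamma}\right\rfloor\right\}.\tag{2}$$
For $s=10$, $\lambda=6$ and $\gamma=0.1$, Table 2 of Legros (2021) reports $R^*=0.003$ and $n^*=40$, in agreement with Equation (2).

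This argument relies on the birth and death structure. For general service times, we treat the two sides of the tipping point separately. Lemma 1 concerns capacities beyond it and holds for every service time distribution.

**Lemma 1.** *For every $\delta>0$, there is $c>0$ such that, for all small $\gamma$ and all $n$ with $\lambda(n)\ge s+4\delta$,*
$$R_n\ge c\min\{1,\,e^{c/\gamma}/\tau_n\},$$
*where $\tau_n$ is the mean time, from steady state, until $\lambda(N)\ge s+3\delta$.*

**Theorem 1.** *Assume that there is $r<\infty$ such that $E(S-t\mid S>t)\le r$ whenever $\overline F(t)>0$. Then, for every $\delta>0$, we have $R_n/R_{n_0}\to\infty$ uniformly over the capacities with $|\lambda(n)-s|\ge\delta$. In particular, $\gamma n^*\to s-\lambda$.*

Within this class, the mean service time is all that the manager needs in order to dimension the system to first order.

## 5 Analysis of the heavy-tailed case

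Throughout this section, we make the following assumption.

**Assumption (H).** *The tail $\overline F$ is regularly varying with index $-\alpha$, where $\alpha>1$, and $\lambda$ is not an integer.*

We use the notation
$$m=\lfloor\lambda\rfloor,\qquad\theta=\lambda-m,\qquad k=s-m,\qquad\beta=\alpha-1,\qquad q=\overline F_e(1/\gamma).$$
Recall that $\overline F_e$ is regularly varying with index $-\beta$ and that $t\overline F(t)\sim\beta\overline F_e(t)$ (Karamata's theorem). Recall also that, for $0<\beta'<\beta$ and small $\gamma$, we have $\overline F_e(x/\gamma)\le Cqx^{-\beta'}$ for all $x\ge1$ (Potter's bound). Both results are in Bingham et al. (1987).

### 5.1 Computation of the rejection rate

We describe a capacity by the arrival rate $a$ of the full system. Suppose that $k$ servers are held for fluid times $b=(b_1,\dots,b_k)$, and let $J_b(t)=\#\{l:b_l>t\}$. Without barriers, the arrival rate would follow $y'=y-s+J_b$ from $y(0)=\lambda$. The solution is
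$$y_b(t)=s-(s-\lambda)e^t+\sum_{l=1}^k\left(e^t-e^{(t-b_l)^+}\right).\tag{3}$$
For $\lambda<a\le s$, the fluid volume of rejected customers is
$$L_a(b)=\int_0^\infty(a-s+J_b(t))^+\,\mathbb 1\{y_b(t)\ge a\}\,dt.\tag{4}$$
We define
$$\Phi(a)=\frac{\alpha(\lambda\beta)^k}{(k-1)!}\int_{(0,\infty)^k}\frac{L_a(b)}{b_k\,(b_1\cdots b_k)^{\alpha}}\,db,\tag{5}$$
and we set $\Phi(a)=\infty$ for $a=\lambda$ and for $s<a\le\infty$.

**Proposition 1.** *The following holds.*

1. *For $\lambda<a\le s$, we have $\Phi(a)\ge\Phi_0(a)$, with equality when $a\le m+1$, where*
$$\Phi_0(a)=\frac{\lambda^k}{k!}\,(a-m)\left(\ln\frac{a-m}{\theta}\right)^{-k\beta}.\tag{6}$$
2. *For $m+1<a\le s$, $\Phi(a)$ is finite if and only if $a\le s-\lfloor1/\beta\rfloor$.*
3. *$\Phi$ is left-continuous wherever it is finite.*

Three lemmas connect $\Phi$ to the queue. They are stated in fluid time. A *job* is a customer's service, and its *size* is $\gamma$ times its duration. A job *meets* an interval if it is in progress at some time of that interval.

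**Lemma 2.** *Let $W_1,\dots,W_j$ be bounded intervals and let $x_1,\dots,x_j\ge\gamma$. The probability that there are $j$ distinct jobs, the $l$-th of which meets $W_l$ and has size greater than $x_l$, is at most*
$$C\prod_{l=1}^j\left(1+\frac{|W_l|}{x_l}\right)\overline F_e(x_l/\gamma),$$
*where $C$ depends only on $j$, $s$ and the law of $S$.*

Let $\varepsilon=1/\ln(1/\gamma)$, and call a job *big* if its size exceeds $\varepsilon$. Set $\tilde q=\overline F_e(\varepsilon/\gamma)/\varepsilon$. By Lemma 2, $j$ big jobs meet a fixed interval with probability $O(\tilde q^{\,j})$. Both $q$ and $\tilde q$ equal $\gamma^{\beta+o(1)}$, so $\tilde q^{\,j+1}=o(q^j)$ for every $j\ge0$.

Let $J(t)$ be the number of big jobs in progress, and let $B(t)$ be $\gamma$ times the number of jobs started in $(0,t]$. With $N$ read in fluid time, define
$$I(t)=\int_0^t(s-N)^+du,\qquad U(t)=\lambda(n)\int_0^t\mathbb 1\{N=n\}\,du.$$
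Thus, $E(U(t))=tR_n$. We say that a random error is *negligible* if, for all $\eta,p>0$, it exceeds $\eta$ in absolute value with probability $O(\gamma^p)$.

**Lemma 3.** *Let $\lambda(n)\to a<\infty$. Uniformly on any fixed interval $[0,H]$, and up to negligible errors,*
$$B(t)=\int_0^t(s-J)\,du-I(t),\tag{7}$$
$$Y(t)=Y(0)+\int_0^t(Y-s+J)\,du+I(t)-U(t).\tag{8}$$
*If $a>\lambda$, then $(Y,I,U)$ is at a negligible uniform distance from the fluid path $(z,\hat I,\hat U)$. This is the unique exact solution of (8), started from $\min(Y(0),a)$, in which $z\in[\lambda,a]$, $\hat I$ increases only when $z=\lambda$, and $\hat U$ increases only when $z=a$.*

Now fix $H,h,\xi>0$. Let $\mathcal E$ be the event that no big job meets $[-h,0]$, and that the first $k$ big jobs after time 0 start by time $H$ and have sizes greater than $\xi$. Their start times and sizes form a point $\omega=(t_l,\sigma_l)_{l\le k}$ of the compact set
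$$\Omega=\{0\le t_1\le\dots\le t_k\le H\}\times[\xi,\infty]^k.$$
Let $d\mu=\prod_{l=1}^k\alpha\beta\sigma_l^{-\alpha-1}dt_l\,d\sigma_l$.

**Lemma 4.** *Let $\lambda(n)\to a\in[\lambda,s]$, and let $f\ge0$ be continuous on $\Omega$. Then*
$$\liminf q^{-k}E(f(\omega);\mathcal E)\ge\rho^k\int_\Omega f\,d\mu,$$
*where $\rho=\lambda$ if $a>\lambda$, and $\rho=\lambda/(1+\lambda)$ if $a=\lambda$. If $\lambda<a<s$ and $h\ge(a-\lambda)/(s-a)$, then the limit exists and equals $\lambda^k\int_\Omega f\,d\mu$.*

**Theorem 2.** *Assume (H), and let $\lambda(n)\to a\in[\lambda,\infty]$. Then $\liminf R_n/q^k\ge\Phi(a)$. If $a\in(\lambda,s)$ is not an integer, then $R_n/q^k\to\Phi(a)$.*

The main difficulty is specific to crowd-attraction. When $a>m+1$, it takes $k$ long services to create a crowd, but fewer suffice to keep the room full. A rejection may then be caused by an overlap in the distant past. This is also why $\Phi$ can be infinite below the tipping point.

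### 5.2 Computation of the optimal capacity

**Theorem 3.** *Assume (H). Then $R^*/q^k\to\min\Phi\in(0,\infty)$, and every limit point of $\lambda+\gamma n^*$ minimizes $\Phi$. Moreover:*

1. *If $(k-1)\beta\le1$ or $\theta e^{k\beta}\le1$, then*
$$\gamma n^*\longrightarrow\min\{\theta(e^{k\beta}-1),\,1-\theta\}.\tag{9}$$
2. *Otherwise, all minimizers of $\Phi$ lie in $[m+1,\,s-\lfloor1/\beta\rfloor]$.*
3. *For fixed $s$ and $\lambda$, the minimizers of $\Phi$ tend to $s$ as $\alpha\to\infty$.*
4. *We have $\liminf R_{n_0}/R^*\ge\Phi(s)/\min\Phi$. In particular, $R_{n_0}/R^*\to\infty$ if $k\ge2$ and $\alpha\le2$.*

Equation (9) holds for every $\alpha>1$ when $k=1$, which includes all single-server queues. The third statement shows that the rule of Theorem 1 is recovered as the tail becomes lighter.

**Numerical illustration.** Table 1 evaluates Equations (6) and (9) for $s=10$. The entries are limits as $\gamma\to0$, not values for a given $\gamma$.

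*Table 1: Optimal capacity and tipping point ($s=10$)*

| $\alpha$ | $\lambda$ | $k$ | $\lim\gamma n^*$ | $\lim\gamma n_0$ | $\Phi(s)/\min\Phi$ |
|---|---|---|---|---|---|
| 1.5 | 7.1 | 3 | 0.348 | 2.9 | $\infty$ |
| 1.5 | 8.1 | 2 | 0.172 | 1.9 | $\infty$ |
| 1.5 | 8.3 | 2 | 0.515 | 1.7 | $\infty$ |
| 1.5 | 8.9 | 2 | 0.100 | 1.1 | $\infty$ |
| 1.5 | 9.1 | 1 | 0.065 | 0.9 | 2.83 |
| 1.5 | 9.5 | 1 | 0.324 | 0.5 | 1.03 |
| 1.5 | 9.9 | 1 | 0.100 | 0.1 | 1 |
| 2.5 | 9.02 | 1 | 0.070 | 0.98 | 2.65 |
| 2.5 | 9.2 | 1 | 0.696 | 0.8 | 1.00 |

With $\alpha=1.5$ and $\lambda=8.1$, the optimal capacity is about 9% of the tipping point. Raising the load to 8.3 triples it. The decrease of the optimal threshold in $\lambda$, observed by Legros (2021) for exponential service times, therefore does not extend to heavy tails.

The reason is that the crowd initially grows at rate $\theta$. When $\theta$ is small, the first places take a long time to fill and offer cheap protection. Later places fill quickly and mainly add demand.

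## 6 Conclusion

We studied the capacity that minimizes rejections in a multi-server queue with weak linear crowd-attraction. It is asymptotic to the tipping point when the mean residual service time is bounded. With regularly varying service times and a non-integer load, it is governed by the tail index, the number of spare servers and the fractional part of the load. It can then be an arbitrarily small fraction of the tipping point.

Several questions remain open. In the second case of Theorem 3, we have neither a closed form for the minimizer of $\Phi$ nor a proof of its uniqueness. We do not cover integer loads under regular variation, or intermediate tails such as the lognormal. Rates of convergence and positive holding costs would also be of practical interest.

## A Proof of Lemma 1

*Proof.* As long as $Y\ge s+\delta$, all servers are busy. The arrivals, accepted or not, then include a Poisson stream of rate $s+\delta$. The departures are the points of $s$ delayed renewal processes with mean spacing 1.

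Apply Cramér's bound to the lower tails of the Poisson counts and of the sums of service times, on a fine fixed grid of the fluid interval $[0,1]$. This gives $c_1>0$ such that, from any initial state, the following event has probability at least $1-e^{-c_1/\gamma}$: in every subinterval of length $v$, the Poisson count minus the renewal count is at least $(\delta v-\delta/2)/\gamma$.

On this event, use the inequality from the last time at which the system was full, or from time 0 if there is none. Up to and including the first time that $Y<s+\delta$, we obtain
$$Y(t)\ge\min\{Y(0)+\delta t,\lambda(n)\}-\delta/2.$$
Let $G$ be $\gamma$ times the number of arrivals minus departures in $[0,1]$. If $Y(0)\ge s+i\delta$ with $i\in\{2,3\}$, it follows that
$$Y\ge s+(i-1)\delta\text{ on }[0,1],\qquad Y(1)\ge s+i\delta,\qquad G\ge\delta/2.\tag{10}$$

Let $\varphi(y)=(y-s-2\delta)^+$. By stationarity and convexity,
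$$0=E\big(\varphi(Y(1))-\varphi(Y(0))\big)\ge E\big(Y(1)-Y(0);Y(0)\ge s+2\delta\big)\ge E\big(G;Y(0)\ge s+2\delta\big)-R_n.$$
The negative part of $G$ has a bounded second moment from any initial state. Hence, (10) with $i=2$ gives $R_n\ge\frac\delta4P(Y\ge s+2\delta)$ for small $\gamma$.

We return to the original time scale and set $M=\lfloor e^{c_1/\gamma}/2\rfloor$. With probability at least $1/2$, $\lambda(N)$ reaches $s+3\delta$ by time $2\tau_n$. By iterating (10) with $i=3$, it then stays at or above $s+2\delta$ for a time at least $M$, with probability at least $1/2$. Averaging over $[0,2\tau_n+M]$ gives
$$P(Y\ge s+2\delta)\ge\frac{M}{4(2\tau_n+M)},$$
which proves the lemma. □

## B Proof of Theorem 1

*Proof.* We use the original time scale. The state consists of $N$ and the ages of the services in progress. Given the history of this Markov process at a stopping time, the residual service times are independent, with means at most $r$.

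Let $W$ be $(N-s)^+$ plus the sum of the residual service times, and let
$$D(x)=\lambda(x)\mathbb 1\{x<n\}-\min(x,s).$$
Then $W(t)-\int_0^tD(N)\,du$ is a martingale for the filtration that also reveals the service times already drawn. The conditional mean of $W-N$ given the history of the state lies in $[-s,sr]$. Put $C_0=s(1+r)$. For any initial state and any stopping time $\tau$ of the state process with finite mean,
$$\left|E(N(\tau))-N(0)-E\int_0^\tau D(N)\,du\right|\le C_0.\tag{11}$$
Finiteness of the means below follows by applying (11) to truncated stopping times.

Let $p_x$ be the probability that a cycle reaches level $x$. It is the same for all capacities $n\ge x$.

**Step 1: Capacities $n\le n_0$.** Here $D(x)\le-\gamma$ for $x\ge s$. By (11), the mean time until $N<s$ is at most $(n+C_0)/\gamma$. From any state with $N<s$, the system empties within time $2r$ with probability at least $2^{-s}e^{-2rs}$. Thus, the mean time to empty is at most $C\gamma^{-2}$ from any state, and the mean cycle length lies in $[1/\lambda,C\gamma^{-2}]$.

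A cycle contains a rejection with probability $p_{n+1}$. Let $w_x$ be the mean time per cycle spent at level $x\ge1$ when the capacity is $n_0$. We obtain
$$R_n\ge c\gamma^2p_{n+1},\qquad w_x\le C\gamma^{-2}p_x,\qquad R_{n_0}\le Cw_{n_0}.\tag{12}$$

**Step 2: Capacities with $\lambda(n)\le s-\delta$.** In the system with capacity $n_0$, define
$$A_x=-\sum_{y>x}D(y)w_y\ge0,\qquad s\le x<n_0.$$
A cycle contains on average $\lambda(x)w_x\le sw_x$ excursions above $x$. Each starts at $x+1$ and ends at most $s$ levels lower. Applying (11) to these excursions gives $A_x\le C_1w_x$, where $C_1=s(s+C_0)$. Therefore, for $s<x<n_0$,
$$A_{x-1}=A_x+(s-\lambda(x))w_x\ge\left(1+\frac{s-\lambda(x)}{C_1}\right)A_x.$$

At least $\delta/(3\gamma)$ values of $x\in[n+2,n_0-1]$ satisfy $s-\lambda(x)\ge\delta/2$. Since $A_{n_0-1}=sw_{n_0}$, we deduce that
$$sw_{n_0}\le e^{-c/\gamma}A_{n+1}\le C_1e^{-c/\gamma}w_{n+1}.$$
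By (12), $R_{n_0}\le C\gamma^{-4}e^{-c/\gamma}R_n$. Taking $n=s$ and $\delta=(s-\lambda)/2$ also shows that $R_{n_0}\to0$.

**Step 3: Capacities with $\lambda(n)\ge s+4\delta$.** Let $n_1$ be the first level with $\lambda(n_1)\ge s+3\delta$. From a state with $N<n_0$, the system evolves as if its capacity were $n_0$ until it reaches that level. By Step 1 and Wald's identity, this takes a mean time at most $C\gamma^{-2}/p_{n_0}$.

From a state with $n_0\le N<n_1$, make the following attempt. Wait one time unit, and then continue until $N\le n_0+1$. Stop with success whenever $N=n_1$. Since $D(x)\ge\gamma$ for $n_0+2\le x<n_1$, (11) bounds the mean duration of the attempt by $C\gamma^{-2}$.

In the first time unit, the arrivals include a Poisson stream of rate $\lambda$. The departures are bounded by a variable that is independent of this stream and has bounded mean. So, with probability at least $c$, the attempt has either succeeded or ends this time unit at a level at least $n_0+2+C_0$. In the latter case, (11) shows that the mean final level is at least $n_0+2$, so success has probability at least $1/n_1$.

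Each attempt thus succeeds with probability at least $c\gamma$, and $\tau_n\le C\gamma^{-3}/p_{n_0}$. Lemma 1 gives
$$R_n\ge c\min\{1,\gamma^3e^{c/\gamma}p_{n_0}\}.$$
Since $R_{n_0}\to0$ and $R_{n_0}\le C\gamma^{-2}p_{n_0}$, the ratio $R_n/R_{n_0}$ tends to infinity uniformly. □

## C Proof of Proposition 1

*Proof.* Write (5) as $\Phi(a)=\int L_a\,d\nu$. Direct integration gives
$$\nu(b_l>x_l\text{ for all }l)=\frac{\lambda^k\beta}{(k-1)!}\,x_k^{-1}(x_1\cdots x_k)^{-\beta}.\tag{13}$$
Let $b_{(1)}\ge\dots\ge b_{(k)}$ be the ordered coordinates, and let $T(a)=\ln((a-m)/\theta)$.

For $t\le b_{(k)}$, we have $y_b(t)=m+\theta e^t$. Hence,
$$L_a(b)\ge(a-m)(b_{(k)}-T(a))^+.$$
Equality holds if $a\le m+1$, because the integrand of (4) then vanishes when $J_b<k$. Integrating with (13) proves the first statement.

Now let $m+1<a\le s$ and $j=\lfloor s-a\rfloor+1$. Then $j<k$, and $j$ is the smallest integer with $a-s+j>0$. If $b_{(k)}\le T(m+1)$, then $y_b$ never exceeds $m+1$. The integrand of (4) is therefore at most
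$$k\,\mathbb 1\{t<b_{(j)},\ b_{(k)}>T(m+1)\}.$$
Conversely, if $b_{(k)}\ge T(a)$, then $y_b\ge a$ on $[T(a),b_{(j)})$, so $L_a(b)\ge(a-s+j)(b_{(j)}-T(a))$.

For each fixed $T>0$, (13) shows that $\nu(b_{(k)}>T,\,b_{(j)}>t)$ is of exact order $t^{-j\beta}$ as $t\to\infty$. Thus, $\Phi(a)<\infty$ if and only if $j\beta>1$. This is equivalent to $a\le s-\lfloor1/\beta\rfloor$.

Left-continuity on $(\lambda,m+1]$ follows from (6). On $(m+1,s]$, it follows by dominated convergence with the bound above, since $j$ is unchanged when $a$ is slightly decreased. □

## D Proof of Lemma 2

*Proof.* We use the original time scale. Successive starts at one server are separated by at least one service time. So there is $K<\infty$ with the following property: given the history up to any start, including the duration of that job, the mean number of later starts in any unit interval is at most $K$.

Each duration is independent of everything that precedes its start. For $x\ge1$, the conditional mean number of later jobs that last more than $x$ and meet $[u,v]$ is therefore at most
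$$K\sum_{i\in\mathbb Z,\ i\le v}\overline F(\max\{x,u-i-1\})\le C\big((v-u+x)\overline F(x)+\overline F_e(x)\big)\le C\left(1+\frac{v-u}{x}\right)\overline F_e(x).$$
The last step uses Karamata's theorem.

For each of the $j!$ possible orders of the starts, successive conditioning bounds the mean number of suitable $j$-tuples by the product of these quantities. Returning to fluid time gives the result. □

## E Proof of Lemma 3

*Proof.* Accepted arrivals form a time-changed Poisson process. So $\gamma$ times their number in $[0,t]$ equals $\int_0^tY\,du-U(t)$, up to a negligible error. The number of starts is at most $n$ plus the number of arrivals. It is thus at most $M/\gamma$, for a suitable constant $M$, except with exponentially small probability.

The right-hand side of (7) is the work spent on jobs that are not big. It differs by at most $2s\varepsilon$ from the total size of such jobs started in $(0,t]$. Let $S_1,S_2,\dots$ be the successive service times, and let $\kappa=\varepsilon/\gamma$. To prove (7), it suffices to show that
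$$\gamma\max_{l\le M/\gamma}\Big|\sum_{i\le l}\big(S_i\mathbb 1\{S_i\le\kappa\}-1\big)\Big|$$
is negligible.

The truncated variables lie in $[0,\kappa]$ and their means tend to 1. Their variances are at most $\kappa^{2-r}E(S^r)$, where we fix $1<r<\min(\alpha,2)$. By the maximal form of Bennett's inequality, the centered partial sums exceed $\eta/\gamma$ in absolute value with probability at most $2(C\kappa^{1-r})^{\eta/\varepsilon}$. This is $O(\gamma^p)$ for every $p$, which proves (7). Starts and departures differ by at most $s$, so (8) follows.

Let $a>\lambda$. The fluid path exists because $J$ is piecewise constant. Consider two solutions $z,\tilde z$ with bounded measurable inputs $J\le\tilde J$. Whenever $z>\tilde z$, we have $z>\lambda$ and $\tilde z<a$, so $(z-\tilde z)'\le z-\tilde z$. By Gronwall's inequality, $z$ is unique, and it is monotone in its initial value and in $J$. It determines the other two components through
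$$\hat I'=(s-J-\lambda)^+\mathbb 1\{z=\lambda\},\qquad\hat U'=(a-s+J)^+\mathbb 1\{z=a\}.\tag{14}$$

Finally, take any sequence of sample paths along which $\gamma$ and the error in (8) tend to zero. The functions $I,U,\hat I,\hat U,z$ and $\int J$ are uniformly Lipschitz. Along a subsequence, they and $Y$ converge uniformly.

The process $I$ increases only when $Y<\lambda+\gamma s$, and $U$ only when $Y=\lambda(n)$. So both triples converge to fluid paths with the same initial value and the same input. By uniqueness, their distance tends to zero. A negligible error in (8) therefore gives a negligible distance. □

The same compactness argument shows that the fluid path depends continuously on $J\in L^1[0,H]$, for $J$ with values in $[0,s]$.

## F Proof of Lemma 4

*Proof.* Define $\mathcal E_l$, $\omega_l$ and $\Omega_l$ with $l$ in place of $k$. We prove the statements by induction on $l\le k$. For $l=0$, they reduce to $P(\mathcal E_0)\to1$, which follows from Lemma 2.

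Let $l\ge1$. Since a job's size is independent of what precedes its start,
$$E(f(\omega_l);\mathcal E_l)=E\left(\sum_t\int_{\sigma>\xi}f(\omega_{l-1},t,\sigma)\,P(\gamma S\in d\sigma);\ \mathcal E_{l-1}\right).$$
The sum runs over the start times $t\le H$ of the jobs after the $(l-1)$-th big one (after time 0 if $l=1$), up to and including the $l$-th big one.

We have $P(\gamma S>\sigma)\sim\gamma q\beta\sigma^{-\alpha}$. The inner integral is therefore $\gamma q\,(g(\omega_{l-1},t)+o(1))$, uniformly, where
$$g(\omega_{l-1},t)=\int_\xi^\infty f(\omega_{l-1},t,\sigma)\,\alpha\beta\sigma^{-\alpha-1}d\sigma.$$

The number of starts is at most $n$ plus a Poisson variable of mean $O(1/\gamma)$. So, at a cost $o(q^l)$, we may assume that $B(H)$ is bounded by a constant. At the same cost, we may discard the event that $l$ big jobs start in $(0,H]$, since its probability is $O(\tilde q^{\,l})=o(q^{l-1})$. On what remains of $\mathcal E_{l-1}$, we have $J\le k-1$ on $[0,H]$, and the sum equals
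$$q\left(\int_{t_{l-1}}^Hg(\omega_{l-1},t)\,dB(t)+o(1)\right),\qquad t_0=0.$$
We now estimate the increments of $B$ on this event, up to negligible errors.

*Case 1: $a>\lambda$.* By (7) and (14), $B$ grows at rate $\lambda$ when $z=\lambda$, and at rate $s-J\ge m+1>\lambda$ otherwise. If $a<s$ and $h\ge(a-\lambda)/(s-a)$, start the fluid path at time $-h$. Its drift is at most $a-s$ on $[-h,0]$, so $z(0)=\lambda$. It stays there while $J\le k-1$, and the rate is exactly $\lambda$.

*Case 2: $a=\lambda$.* Consider an interval of length $v$ in which $N\ge s$ for a total time $x$. By (7), the increment of $B$ is at least $x$. It is also at least $\lambda(v-x)$. Indeed, arrivals are accepted when $N<s$, and the numbers of accepted arrivals and of starts differ by at most $n=o(1/\gamma)$. The increment is thus at least $v\lambda/(1+\lambda)$.

The function $g$ is nonnegative and uniformly continuous, and $P(\mathcal E_{l-1})=O(q^{l-1})$ by Lemma 2. Hence,
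$$E(f(\omega_l);\mathcal E_l)\ge q\rho\,E\left(\int_{t_{l-1}}^Hg(\omega_{l-1},t)\,dt;\ \mathcal E_{l-1}\right)+o(q^l),$$
with equality under the additional conditions of Case 1. The induction hypothesis completes the proof. □

## G Proof of Theorem 2

*Proof.* We work in fluid time.

**Step 1: The case $a>s$.** Choose $\delta>0$ with $s+4\delta<a$, and let $H=(s+4\delta-\lambda)/\lambda$. From any state, the next job of every server has size greater than $H$ with probability $\overline F(H/\gamma)^s$. At most $s$ departures then occur in $[0,H]$. The independent Poisson stream of rate $\lambda$ brings $Y$ to $s+3\delta$ with probability tending to 1.

So $\tau_n$ is bounded by a power of $1/\gamma$. Lemma 1 gives $R_n\ge c$, uniformly over $\lambda(n)\ge s+4\delta$, and $R_n/q^k\to\infty$.

**Step 2: The case $a=\lambda$.** Apply Lemma 4 with $H=\xi/2$ and $f=1$. Here $\mu(\Omega)=(\beta/2)^k\xi^{-k\beta}/k!$. On $\mathcal E$, we have $J\ge k$ throughout $[\xi/2,\xi]$. Since $Y\to\lambda$ uniformly, (8) gives $U(\xi)-U(\xi/2)\ge\theta\xi/2$, up to a negligible error.

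Taking means, we get $\liminf R_n/q^k\ge\theta\rho^k\mu(\Omega)$. This bound tends to infinity as $\xi\to0$.

**Step 3: The lower bound for $\lambda<a\le s$.** Consider $k$ jobs $\omega=(t_l,\sigma_l)$ with real start times $t_1\le\dots\le t_k$. Let $\ell(\omega)$ be the increment of $\hat U$ over $[0,1]$ when $J$ counts only these jobs and $z=\lambda$ before $t_1$. The function $\ell$ is bounded and continuous. We claim that
$$\lambda^k\int\ell\,d\mu=\Phi(a),\tag{15}$$
where the integral runs over all such configurations.

The fluid path stays at $\lambda$ until $t_k$. It stays there forever unless all the residuals $b_l=t_l+\sigma_l-t_k$ are positive. In that case, measure time from $t_k$. Since $J_b$ is nonincreasing, $y_b'$ remains nonpositive once it has become so. The path $z$ follows $y_b$ until $y_b$ reaches $a$ or stops increasing.

In the second case, neither path ever reaches $a$. In the first case, $z=a$ and $y_b\ge a$ for as long as $a-s+J_b>0$. By (14), the total increase of $\hat U$ is $L_a(b)$.

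Integrating $\ell$ over translations of $\omega$ gives this total increase. For $l<k$, integrating out $t_l<t_k$ turns $\alpha\beta\sigma_l^{-\alpha-1}dt_l\,d\sigma_l$ into $\beta b_l^{-\alpha}db_l$. The ordering of the first $k-1$ jobs contributes the factor $1/(k-1)!$. This proves (15).

Now use Lemma 4 with the start window $(-H,1]$ in place of $(0,H]$. On $\mathcal E$, the monotonicity of the fluid path and (14) give $U(1)-U(0)\ge\ell(\omega)$, up to a negligible error. Since $P(\mathcal E)=O(q^k)$,
$$\liminf R_n/q^k\ge\lambda^k\int_\Omega\ell\,d\mu.$$
Letting $H\to\infty$ and $\xi\to0$ gives the lower bound $\Phi(a)$.

**Step 4: Rejections require a recent overlap.** From now on, $a\in(\lambda,s)$ is not an integer and $\Phi(a)<\infty$. Let $j=\lfloor s-a\rfloor+1$. By Proposition 1, either $j=k$, or $j<k$ and $j\beta>1$. Define
$$\zeta=s-a-j+1>0,\qquad\eta=\frac{\min(a,m+1)-\lambda}{5},\qquad\xi=\frac\eta k,\qquad h=\xi+4+\frac{2(a-\lambda)}{\zeta}.$$
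Let $K_D$ be the event that $k$ jobs of size greater than $\xi$ meet $[-D,0]$. We show that
$$\lim_{D\to\infty}\limsup_{\gamma\to0}q^{-k}P(N(0)=n,\,K_D^c)=0.\tag{16}$$

Call $((i-1)h,ih]$ block $i$. A block is *quiet* if at most $j-1$ big jobs meet it. It is *safe* if the following three conditions hold:

- At most $k$ big jobs meet it.
- At most $k-1$ jobs of size greater than $\xi$ meet it.
- We have $|Y-z|\le\eta$ on it, where $z$ is the fluid path started at its beginning.

In a safe block, $J\le k$, and $J=k$ for a total time at most $\xi$. During this time, $z$ gains at most $k\xi=\eta$. When $J\le k-1$ and $z\le\lambda+4\eta$, the drift $z-s+J$ is at most $-\eta$. When $J\le j-1$, it is at most $-\zeta$ for every $z$. These bounds have two consequences.

(a) *A safe block that starts with $Y\le\lambda+2\eta$ ends with $Y\le\lambda+2\eta$.* Indeed, $z\le\lambda+3\eta$ throughout. The path must touch $\lambda$, since $\eta(h-\xi)>3\eta$, and afterwards it gains at most $\eta$.

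(b) *A safe block ends with $Y\le\lambda+2\eta$ from any initial value if it is quiet, or if $j=k$.* Here $z$ must touch $\lambda$ because $\zeta(h-\xi)>a-\lambda+\eta$.

For small $\gamma$, $N(0)=n$ implies $Y(0)>\lambda+2\eta$. Let $A_1$ be the event that $k$ jobs of size greater than $\xi$ meet block 0. Let $A_2$ be the event that block 0 is not safe and $A_1$ fails. By Lemmas 2 and 3, $P(A_2)=o(q^k)$.

If $j=k$ and $D\ge h$, then (b) shows that the event in (16) is contained in $A_2$. This proves (16) in that case.

Suppose now that $j<k$ and $j\beta>1$. Let $\Lambda$ be the number of consecutive non-quiet blocks starting with block 1. We show below that $\Lambda<\infty$ almost surely. By stationarity, there is then almost surely a last quiet block with index at most 0.

If that block and all later blocks up to block 0 are safe, then (a) and (b) give $N(0)<n$. So $N(0)=n$ implies that, for some $i\ge0$, block $-i$ is not safe and the next $i$ blocks are not quiet. Take $D\ge(i_0+1)h$. By stationarity,
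$$\begin{aligned}P(N(0)=n,K_D^c)&\le\sum_{i>i_0}P(A_1,\Lambda\ge i)+\sum_{i\ge0}P(A_2,\Lambda\ge i)\\&=E((\Lambda-i_0)^+;A_1)+E(\Lambda+1;A_2).\end{aligned}\tag{17}$$

Let $V$ be the number of blocks $i\ge1$ that are met by at least $j$ big jobs started by time 0. Then $V\le\Lambda$. Let $X_i$ be the sum, over the big jobs that start in block $i$, of the numbers of blocks they meet. Let $\mathcal F_t$ be the history up to time $t$, including the sizes already drawn. By the bound on starts in Appendix D,
$$E(X_i\mid\mathcal F_{(i-1)h})\le\frac C\gamma\,E\left(2+\frac{\gamma S}h;\ \gamma S>\varepsilon\right)\le C\tilde q.$$

A non-quiet block is either counted in $V$ or met by a big job started after time 0. For every integer $M$, we therefore have
$$\min(\Lambda,M)\le V+\sum_{i=1}^MX_i\mathbb 1\{\Lambda\ge i-1\}.$$
The indicator is $\mathcal F_{(i-1)h}$-measurable, so
$$E(\min(\Lambda,M)\mid\mathcal F_0)\le V+C\tilde q\,\big(1+E(\min(\Lambda,M)\mid\mathcal F_0)\big).$$
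Rearranging and letting $M\to\infty$, we obtain for small $\gamma$
$$E(\Lambda-V\mid\mathcal F_0)\le C\tilde q\,(V+1).\tag{18}$$
In particular, $\Lambda$ is finite.

It remains to bound $V$. Choose $\beta'<\beta$ with $j\beta'>1$. If $V\ge v\ge2$, then $j$ jobs in progress at time 0 have size greater than $(v-1)h$. On $A_1$, at least $k-j$ further jobs of size greater than $\xi$ meet block 0. Lemma 2 and Potter's bound give, for $v\ge1$,
$$P(V\ge v,A_1)\le Cq^kv^{-j\beta'}.$$
On $A_2$, either $k+1$ big jobs meet block 0 or the fluid approximation fails on it. The same reasoning gives, for every $p$,
$$P(V\ge v,A_2)\le C\tilde q^{\,k+1}v^{-j\beta'}+C\min\{\gamma^p,v^{-j\beta'}\}.$$
Summing over $v$, with $p$ large, we get
$$E((V-i_0)^+;A_1)\le Cq^ki_0^{1-j\beta'},\qquad E(V+1;A_1)=O(q^k),\qquad E(V+1;A_2)=o(q^k).$$
Both $A_1$ and $A_2$ belong to $\mathcal F_0$. By (18), the right-hand side of (17) is at most $Cq^ki_0^{1-j\beta'}+o(q^k)$. This proves (16).

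**Step 5: The upper bound.** Let $K$ be the event that $k$ jobs of size greater than $\xi$ meet $[-D,1]$. By stationarity,
$$R_n\le E(U(1)-U(0);K)+\lambda(n)P(N(0)=n,K_D^c).$$

Fix $H>D+1$. We remove two events from $K$. The first is that $k+1$ big jobs meet $[-H-h,1]$, which has probability $o(q^k)$. The second is that one of the $k$ jobs in the definition of $K$ started by time $-H$. That job then has size greater than $H-D$. By Lemma 2, this event has probability at most $C_D(H-D)^{-\beta}q^k$ for small $\gamma$.

On the rest of $K$, the event $\mathcal E$ holds for the start window $(-H,1]$, and no other big job meets $[-H-h,1]$. Since $h\ge(a-\lambda)/(s-a)$, the fluid path started at time $-H-h$ equals $\lambda$ at time $-H$. Thus, $U(1)-U(0)=\ell(\omega)$ up to a negligible error.

Since $U(1)-U(0)\le\lambda(n)$, Lemma 4 and (15) yield
$$\limsup\frac{R_n}{q^k}\le\Phi(a)+aC_D(H-D)^{-\beta}+a\limsup q^{-k}P(N(0)=n,K_D^c).$$
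Let $H\to\infty$, and then let $D\to\infty$ using (16). □

## H Proof of Theorem 3

*Proof.* By Proposition 1, $\inf\Phi$ is positive and finite. By left-continuity, it equals the infimum over the non-integer points of $(\lambda,s)$. Theorem 2 therefore gives $\limsup q^{-k}\inf_nR_n\le\inf\Phi$. Step 1 of Appendix G then shows that a minimizer $n^*$ exists for small $\gamma$.

If $\lambda(n^*)\to a\in[\lambda,\infty]$ along a subsequence, then along that subsequence
$$\Phi(a)\le\liminf R^*/q^k\le\limsup R^*/q^k\le\inf\Phi.$$
So $a$ minimizes $\Phi$, and $R^*/q^k\to\min\Phi$.

**Statements 1 and 2.** We have
$$(\ln\Phi_0)'(a)=\frac1{a-m}\left(1-\frac{k\beta}{\ln((a-m)/\theta)}\right).$$
Hence, $\Phi_0$ is strictly decreasing up to $m+\theta e^{k\beta}$ and strictly increasing afterwards.

If $\theta e^{k\beta}\le1$, this point lies in the range where $\Phi=\Phi_0$. Since $\Phi\ge\Phi_0$ elsewhere, it is the unique minimizer of $\Phi$.

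If $\theta e^{k\beta}>1$, then $\Phi$ is strictly decreasing on $(\lambda,m+1]$, so every minimizer is at least $m+1$. Proposition 1 excludes the points above $\max\{m+1,\,s-\lfloor1/\beta\rfloor\}$. When $(k-1)\beta\le1$, this maximum is $m+1$. Subtracting $\lambda$ gives (9).

**Statement 3.** For $k=1$, it follows from (9). Let $k\ge2$ and $\Pi=\inf\{b_1\cdots b_k:L_s(b)>0\}$. On the set $\{L_s>0\}$, every coordinate exceeds $T(m+1)>0$. A minimizing sequence therefore has a limit point $b^\circ$, with product $\Pi>0$ and with $y_{b^\circ}(t^\circ)\ge s$ for some $t^\circ$.

Fix $\delta>0$. By continuity, there are $\Pi'<\Pi$ and a small ball near $b^\circ$ on which $b_1\cdots b_k\le\Pi'$ and $y_b(t^\circ)\ge s-\delta/2$. Subtracting the equations for $y_b$ and $z$ gives
$$y_b(t)-z(t)\le e^t\hat U(t)\le e^tL_a(b).$$
So $L_a(b)\ge e^{-t^\circ}\delta/2$ on this ball, for every $\lambda<a\le s-\delta$.

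Let $\kappa_\alpha$ be the factor in front of the integral in (5). We obtain $\Phi(a)\ge c\kappa_\alpha(\Pi')^{-\alpha}$ for all such $a$. The integral defining $\Phi(s)$ is finite for $\alpha=3$. Comparison with that case gives $\Phi(s)\le C\kappa_\alpha\Pi^{-\alpha}$ for $\alpha\ge3$. Neither $c$ nor $C$ depends on $\alpha$. For large $\alpha$, no $a\le s-\delta$ is therefore a minimizer.

**Statement 4.** Since $\lambda(n_0)\to s$, the inequality follows from Theorem 2. If $k\ge2$ and $\alpha\le2$, then $s>m+1$ and $\lfloor1/\beta\rfloor\ge1$. Proposition 1 then gives $\Phi(s)=\infty$. □
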